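# Poisson-MNL Bandit without Arrival Counts: A $d^{3/2}\sqrt T$ Lower Bound for Learning from Sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Poisson-MNL bandit of Cai et al. (2026), the seller's decision drives both traffic and choice. Their regret bound is linear in the dimension $d$, and their policy sees every arrival. We show that this dependence on $d$ cannot be extended to a seller who sees only sales. With one product offered per period at a fixed price, and all norms bounded by constants, we construct a catalog of order $d^3$ products that is as hard to learn as a list of unrelated products. The minimax regret is $\Omega(\min\{T,d^{3/2}\sqrt T\})$, while arrival counts reduce the regret on the same instances to $O(d\log(dT))$. The lower bound extends to every assortment size and price range if the arrival features may have norm logarithmic in the horizon. For one offered product, a freely chosen price and constant norms, a second construction gives $\Omega(d^{7/6}\sqrt T)$ over long horizons.

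## 1. Introduction

A retailer's revenue depends on how many customers come and on what they buy. Cai et al. (2026) let the assortment $S$ and the prices $\boldsymbol p$ affect both, through the expected revenue

$$\Lambda\,\lambda(S,\boldsymbol p;\theta)\sum_{j\in S}p_j\,q_j(S,\boldsymbol p;v).$$

Here $\lambda$ is a log-linear arrival rate with $d_x$ parameters, and $q$ is a multinomial logit (MNL) choice model with $d_z$ parameters. They state a regret bound of order $(d_x+d_z)\sqrt{T\log T}$.

The dimensions add because the seller counts all arrivals, including customers who buy nothing. The log-likelihood then splits into an arrival part and a choice part. Many retailers record only transactions, so it is natural to ask whether the guarantee survives without the counts.

There is reason to hope that it does. Sales determine revenue, and the number of parameters is unchanged. A seller may be unable to tell low traffic from low conversion, but needs only their product. We show that the hope is false in general.

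Our contributions are as follows, with $d$ an upper bound on $d_x$ and $d_z$.

1. **A $d^{3/2}$ lower bound.** With one offered product and a fixed price, a change in traffic can exactly cancel a change in conversion on all but one of $N$ products, for any $N$ up to a constant times $d^3$. The regret is then at least of order $\min\{\Lambda T,\ \Lambda N+\sqrt{N\Lambda T}\}$ (Theorem 1). For fixed $\Lambda$, this is matched by a policy that ignores the model. Corollary 1 treats general assortments.

2. **A superlinear bound that survives price experiments.** Varying the price breaks the exact cancellation. We give a second family in which such experiments cost more than they save, and the regret is $\Omega(d^{7/6}\sqrt{\Lambda T})$ (Theorem 2).

3. **A separation on the same instances.** Both families have regret $O(\Lambda d\log(dT))$ once arrivals are counted (Proposition 1).

### 1.1 Related Literature

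**Dynamic Assortment and Pricing.** The closest work is Cai et al. (2026), which builds on contextual MNL bandits such as Chen et al. (2020). Their lower bounds also apply to a seller with less information, but they are at most linear in the dimension. To our knowledge, no superlinear lower bound was known for this model under either feedback.

*Table 1. Regret for fixed $\Lambda$, with assortment size $K$ and arrival-feature norm $\bar x$.*

| Result | Feedback | Setting | Bound |
|---|---|---|---|
| Cai et al. (2026) | counts and sales | any $K$ | $O((d_x+d_z)\sqrt{T\log T})$ |
| Cai et al. (2026) | counts and sales | any $K$ | $\Omega((\sqrt{d_x}+d_z)\sqrt T)$ |
| Theorem 1 | sales | $K=1$, fixed price, $T\ge d^3$ | $\Omega(d^{3/2}\sqrt T)$ |
| Corollary 1 | sales | any $K$ and prices, $\bar x\asymp\log T$, $T\ge d^3$ | $\Omega(d^{3/2}\sqrt T)$ |
| Theorem 2 | sales | $K=1$, price interval, large $T$ | $\Omega(d^{7/6}\sqrt T)$ |

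**Bandits.** A bounded generalized linear model has nearly linear eluder dimension and regret (Filippi et al. 2010, Russo and Van Roy 2013). A ReLU term can hide one good action among exponentially many (Dong et al. 2021, Li et al. 2022). Those examples use a convex kink, whereas our nonlinear term is analytic and concave.

Huang et al. (2021) prove a $\sqrt{n^kT}$ lower bound for degree-$k$ polynomial rewards in $n$ variables. Theorem 2 produces their phenomenon, with $k=7$, inside the Poisson-MNL model. Rajaraman and Han (2026) prove an $n^{4/3}\sqrt T$ bound for convex bandits in dimension $n$, using a family with order $n^2$ parameters. Our bounds are superlinear in the number of parameters.

**Customer Arrivals.** The confounding of market size with the no-purchase share is well known in offline estimation (Vulcano et al. 2012, Abdallah and Vulcano 2021). Wang (2021) lets market size respond to the offer. We study the regret caused by this confounding.

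**Finite Geometry.** Subspaces over finite fields are a classical source of large set systems with few intersection sizes (Deza et al. 1978). They also give low-rank matrices with few distinct entries (Bukh 2017). We borrow this idea. The new step is to fit two such matrices to the logit nonlinearity simultaneously, with an adjustable discrepancy on the diagonal.

### 1.2 Notation

We write $h(u)=\log(1+e^u)$ and $\operatorname{logit}\omega=\log(\omega/(1-\omega))$. Norms are Euclidean. The positive constants $c,C$ may change between occurrences.

### 1.3 Outline

Section 2 states the problem, Section 3 constructs the instances, and Section 4 proves the regret bounds. Section 5 concludes. The electronic companion proves Lemmas 2–4.

## 2. Problem Formulation

### 2.1 Choice Model with Poisson Arrival

A *catalog* specifies the products, their features $z_j\in\mathbb R^{d_z}$, and arrival features $x(S,\boldsymbol p)\in\mathbb R^{d_x}$. In each period the seller offers $K$ products at chosen prices. The number of arrivals is Poisson with mean $\Lambda e^{\theta^\top x(S,\boldsymbol p)}$. Each customer independently buys $j\in S$ with probability

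$$q_j=\frac{e^{v^\top z_j-p_j}}{1+\sum_{k\in S}e^{v^\top z_k-p_k}}.$$

The seller knows the catalog and $\Lambda$, but not $(\theta,v)$.

By Poisson thinning, the sales of the offered products are independent Poisson variables. For $K=1$, offering $j$ at price $p$ gives mean sales

$$\mu(j,p)=\Lambda\exp\{\theta^\top x(j,p)-h(p-v^\top z_j)\}.\tag{1}$$

### 2.2 Retailer's Objective and Regret

A *sales-only policy* chooses each decision, possibly at random, from past decisions and sales. Its regret $\mathcal R^\pi(T;\theta,v)$ is its expected revenue shortfall over $T$ periods against the best decision. For a given catalog, put

$$\mathcal R^*_{\rm sales}(T)=\inf_{\pi\text{ sales-only}}\ \sup_{\theta,v}\ \mathcal R^\pi(T;\theta,v).$$

### 2.3 Assumptions

**Assumption 1.** Every $K$-subset is feasible, with any prices in $[p_l,p_h]$, where $0<p_l\le p_h$.

**Assumption 2.** $\|\theta\|\le1$, $\|x(S,\boldsymbol p)\|\le\bar x$, $\|v\|\le\bar v$ and $\|z_j\|\le1$.

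For $p_l<p_h$, these are Assumptions 1–5 of Cai et al. (2026). They also discuss the fixed-price case $p_l=p_h$.

**Remark 1.** Our features are constant in time, as in their lower-bound instances. Their Assumption 6 also asks for a nondegenerate initial design and i.i.d. features with a density. Both can be arranged.

First project onto the spans of the features, which changes no mean and increases no norm. Cycling through a spanning set of decisions then gives the design. Next replace $z_j$ by $(1-r)z_j+r\xi_{jt}$, with independent $\xi_{jt}$ uniform in the unit ball. All Poisson means converge uniformly as $r\to0$, so for fixed $\Lambda,T$ the regrets converge uniformly over policies. Our lower bounds therefore persist, with halved constants, for a small $r$ depending on the catalog, $\Lambda$ and $T$.

## 3. Worst-Case Instances

### 3.1 Fixed Price: Exact Cancellation

The projective plane over $\mathbb F_9$ has 91 points, namely the one-dimensional subspaces of $\mathbb F_9^3$. Fix a spanning vector $e$ for each. The 13 points spanned by vectors of $\mathbb F_3^3$ form a Baer subplane $\mathcal B$.

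Let $n=9^m$ with $m\ge1$. The products are the $n^3$ linear maps $j:\mathbb F_9^3\to\mathbb F_9^m$. We regard $j(e)$ as the level of attribute $e$, so there are 91 attributes with $n$ levels each.

The *type* of a pair $(i,j)$ is $(k,l)$, where $k$ and $l$ count the points inside and outside $\mathcal B$ at which $i(e)=j(e)$.

**Lemma 1.** *The pair $(i,i)$ has type $(13,78)$. Every other pair has type in*

$$\mathcal T=\{(0,0),(1,0),(0,1),(1,9),(4,6)\}.$$

*Proof.* For $i\ne j$, the agreement set consists of the points in $\ker(i-j)$. It is empty, a point, or a line of ten points. A line is the kernel of a nonzero functional. Its restriction $\mathbb F_3^3\to\mathbb F_9$ is a nonzero $\mathbb F_3$-linear map, whose kernel has dimension one or two. Hence the line meets $\mathcal B$ in one or four points. ∎

The next lemma is the main technical step.

**Lemma 2.** *There are absolute constants $\epsilon_0\in(0,1]$ and $c_0,C_0>0$ with the following property. For each $\epsilon\in[0,\epsilon_0]$ there are affine functions $U,L:\mathbb R^2\to\mathbb R$ such that*

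$$L-h(U)=0\ \text{ on }\mathcal T,\qquad L-h(U)=\epsilon\ \text{ at }(13,78).$$

*Their coefficients are at most $C_0$ in absolute value, and $L(0,1)-L(0,0)\ge c_0$.*

**Remark 2.** There are six equations and six coefficients, but counting does not prove the lemma. The six points lie on a hyperbola, so the system has no solution with $\epsilon>0$ if $h$ is replaced by a quadratic. The proof uses the global shape of $h$.

**Instance I.** Use an intercept and one-hot attributes:

$$\zeta(j)=92^{-1/2}\Big(1,\ \big(\mathbf 1\{j(e)=a\}\big)_{e,a}\Big)\in\mathbb R^{91n+1},\qquad\|\zeta(j)\|=1.$$

For $f(k,l)=f_0+f_1k+f_2l$, let $f_e=f_1$ on $\mathcal B$ and $f_e=f_2$ elsewhere. Define

$$w_i[f]=92^{1/2}\Big(f_0,\ \big(f_e\mathbf 1\{i(e)=a\}\big)_{e,a}\Big).$$

Then $w_i[f]^\top\zeta(j)$ equals $f$ at the type of $(i,j)$, and $\|w_i[f]\|\le92\max(|f_0|,|f_1|,|f_2|)$. At the fixed price $p$, set

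$$z_j=\zeta(j),\qquad x(j,p)=92C_0\,\zeta(j),\qquad v_i=w_i[p-U],\qquad\theta_i=\frac{w_i[L]}{92C_0}.$$

Assumption 2 holds with $\bar x=92C_0$ and $\bar v=92(C_0+p)$. The catalog does not depend on $i$ or $\epsilon$. By (1) and Lemmas 1 and 2, the mean sales under $(\theta_i,v_i)$ are exactly

$$\mu_i(j)=\Lambda\exp\big(\epsilon\,\mathbf 1\{j=i\}\big).\tag{2}$$

### 3.2 Free Price: Cancellation to Seventh Order

**Lemma 3.** *There are real polynomials $P,Q$ of degree at most three, with $Q'(0)>0$, and a constant $c_7>0$ such that*

$$Q(t)-h(P(t))=c_7t^7+O(t^8)\qquad(t\to0).$$

**Instance II.** The products are $j\in\{\pm1\}^n$. The parameters are indexed by $i\in\{\pm1\}^n\cup\{0\}$ and depend on a scale $s\in(0,1]$. Write

$$\hat\imath=i/\sqrt n,\qquad\hat\jmath=j/\sqrt n,\qquad\tau_{ij}=\hat\imath^\top\hat\jmath,\qquad\delta=p-p_l,\qquad\kappa=2+1/p_l.$$

Let $Q_\delta(t)=\sum_{k=0}^3a_k(\delta)t^k$ be the cubic Taylor polynomial of $h(P(t)+\delta)$ at $t=0$. By Lemma 3, $Q_0=Q$. Set

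$$z_j=\tfrac12\big(1,\hat\jmath,\hat\jmath^{\otimes2},\hat\jmath^{\otimes3}\big),\qquad\theta_i=\tfrac12\big(1,s\hat\imath,s^2\hat\imath^{\otimes2},s^3\hat\imath^{\otimes3}\big),$$

$$x(j,p)=2\big(a_0(\delta)-\kappa\delta,\ a_1(\delta)\hat\jmath,\ a_2(\delta)\hat\jmath^{\otimes2},\ a_3(\delta)\hat\jmath^{\otimes3}\big).$$

If $p_l-P(t)=\sum_kb_kt^k$, take $v_i=2(b_ks^k\hat\imath^{\otimes k})_{k=0}^3$, so that $v_i^\top z_j=p_l-P(s\tau_{ij})$.

The dimensions are at most $4n^3$, and Assumption 2 holds with $\bar x,\bar v$ depending only on $p_l,p_h$. Equation (1) becomes

$$\mu_i(j,p)=\Lambda e^{-\kappa\delta+\rho(s\tau_{ij},\delta)},\qquad\rho(t,\delta)=Q_\delta(t)-h(P(t)+\delta).\tag{3}$$

Lemma 3 and Taylor's theorem applied to $h'(P(t)+\delta)$ give, for $|t|\le1$ and all feasible $\delta$,

$$\rho(t,0)=c_7t^7+O(t^8),\qquad|\partial_\delta\rho(t,\delta)|\le Ct^4.\tag{4}$$

## 4. Regret Analysis

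### 4.1 Lower Bounds

**Theorem 1 (Non-asymptotic lower bound).** *There are absolute constants $c,C>0$ such that the following holds. Let $K=1$, $p_l=p_h=p$, $\bar x\ge C$ and $\bar v\ge C(1+p)$. For all integers $d,N$ with $2\le N\le(d/828)^3$, there is a catalog of $N$ products with $d_x,d_z\le d$ on which, for all $\Lambda>0$ and $T\ge1$,*

$$\mathcal R^*_{\rm sales}(T)\ \ge\ c\,p\,\min\big\{\Lambda T,\ \Lambda N+\sqrt{N\Lambda T}\big\}.$$

**Remark 3.** The largest $N$ gives order $\min\{\Lambda T,\ \Lambda d^3+d^{3/2}\sqrt{\Lambda T}\}$. Regret is therefore linear for order $d^3$ periods, however heavy the traffic.

**Remark 4.** For fixed $\Lambda,p,\bar x$, the bound is tight throughout the stated range of $N$. The MOSS policy has regret $O(\sqrt{NT})$ on $N$ arms with rewards in $[0,1]$ (Audibert and Bubeck 2009). Apply it to the indicator of at least one sale. Its mean $1-e^{-\mu}$ is increasing and bi-Lipschitz on $[0,\Lambda e^{\bar x}]$. The worst-case regret is thus $\Theta(\min\{T,\sqrt{NT}\})$, as for unrelated products.

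**Corollary 1 (General assortments).** *Fix $K\ge1$, $0<p_l\le p_h$, $\Lambda$ and $T$, and let $d,N$ be as in Theorem 1. Suppose*

$$\bar x\ge C\log(2+\Lambda T+p_h/p_l),\qquad\bar v\ge C(1+p_l+\log K).$$

*Then the bound of Theorem 1 holds, with $p_l/2$ in place of $p$, on a catalog of $KN$ products with $d_x,d_z\le d$.*

**Theorem 2 (Long-horizon lower bound with pricing).** *Let $K=1$ and $0<p_l<p_h$. There are $c,C>0$, depending only on $p_l,p_h$, such that the following holds when $\bar x,\bar v\ge C$. For each $d\ge4$ there is a catalog with $d_x,d_z\le d$ on which*

$$\mathcal R^*_{\rm sales}(T)\ \ge\ c\,d^{7/6}\sqrt{\Lambda T}\qquad\text{whenever }\Lambda T\ge Cd^{17}.$$

**Remark 5.** By Remark 1, Theorem 2 holds under all of Assumptions 1–6 of Cai et al. (2026), with constant norms. Only the feedback differs.

### 4.2 Proofs

We use a standard testing bound, in the style of Auer et al. (2002).

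**Lemma 4.** *Let $N\ge2$. For every $\Lambda,T$ there are $\epsilon\in(0,\epsilon_0]$ and an integer $T'\le T$ with*

$$\Lambda T'\epsilon\ge\frac{\epsilon_0}8\min\big\{\Lambda T,\ \Lambda N+\sqrt{N\Lambda T}\big\}$$

*and the following property. If $i$ is uniform among $N$ products and sales are Poisson with means (2), every sales-only policy offers a product other than $i$ in at least $T'/4$ of the first $T'$ periods, in expectation.*

**Proof of Theorem 1.** Let $n$ be the largest power of 9 with $92n\le d$. Then $n\ge9$ and $n>d/828$, so $n^3\ge N$. Keep any $N$ products of Instance I and their parameters, with $\epsilon$ from Lemma 4. By (2), each period in which $i$ is not offered costs at least $p\Lambda\epsilon$. The average regret is at least $p\Lambda T'\epsilon/4$, which gives the claim with $c=\epsilon_0/32$. ∎

**Proof of Corollary 1.** Make $K$ copies of each product, and take $v_i=w_i[p_l-\log K-U]$. Call a decision *regular* if it offers the $K$ copies of one product $j$, all at price $p_l$.

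Give that decision the arrival features $\sqrt2\,(92C_0\zeta(j),0)$. Give every other decision the features $\sqrt2\,(0,b)$, where

$$e^{-b}=\min\{1/(8\Lambda T),\ p_l/p_h\}.$$

Use the arrival parameter $(\theta_i,-1)/\sqrt2$. The norm bounds hold, and the dimension is at most $91n+2\le d$.

A regular decision has total sales with mean (2), split uniformly among the copies. An irregular decision earns at most $\Lambda p_l$ in expectation. The probability that any irregular decision produces a sale within $T$ periods is at most $1/8$.

Given a policy, simulate it in the problem of Lemma 4. For a regular decision, offer $j$ and split the sales at random. For an irregular decision, offer any product and report zero sales. The simulated and actual runs can be coupled to agree with probability at least $7/8$. On average, the actual policy therefore misses the optimal decision in at least $T'/4-T'/8$ periods. Each miss costs at least $p_l\Lambda\epsilon$. ∎

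**Proof of Theorem 2.** Use Instance II with $n=\lfloor(d/4)^{1/3}\rfloor$ and

$$s^7=\eta\sqrt{n^7/(\Lambda T)},$$

where the constant $\eta\in(0,1)$ is chosen below. Since $\Lambda T\ge Cn^{49}$, we have $s\le C^{-1/14}n^{-3}$. Taking $C$ large makes $s$ as small as needed and ensures $sn^3\le1$.

Fix a policy with decisions $(j_t,p_l+\delta_t)$. Let $\mathbb P_i$ and $\mathcal R_i$ be its law and regret under parameter $i$.

*Step 1: Per-period regret.* By (3) and (4), the derivative of log revenue in $\delta$ is at most $1/p_l-\kappa+Cs^4\le-1$. So $p_l$ is the best price for every product, and

$$\mathcal R_0\ge c\Lambda\,\mathbb E_0\sum_t\delta_t.\tag{5}$$

For $i\ne0$, we have $\rho(s,0)\ge c_7s^7/2$, while $\rho(s\tau_{ij},0)\le0$ if $\tau_{ij}\le0$. Every period with $\tau_{ij_t}\le0$ therefore costs at least $c\Lambda s^7$.

*Step 2: Information.* For $|\rho|\le1$,

$$\mathrm{KL}\big(\mathrm{Poi}(a)\,\|\,\mathrm{Poi}(ae^\rho)\big)=a(e^\rho-1-\rho)\le a\rho^2.\tag{6}$$

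By (4) and the boundedness of $\delta$, we have $\rho(t,\delta)^2\le C(t^{14}+\delta t^8)$. For fixed $j$ and uniform $i\in\{\pm1\}^n$, the mean of $\tau_{ij}^{2k}$ is at most $(2k-1)!!\,n^{-k}$. The chain rule and (5) give

$$2^{-n}\sum_{i\ne0}\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le C_1\left(\frac{\Lambda Ts^{14}}{n^7}+\frac{s^8\mathcal R_0}{n^4}\right),\tag{7}$$

where $C_1$ depends only on $p_l,p_h$.

*Step 3: Combining the bounds.* If $\mathcal R_0\ge\sqrt{n^7\Lambda T}$, we are done. Otherwise the right side of (7) is at most $C_1(\eta^2+\eta sn^3)$. Choose $\eta$ so that $C_1(\eta^2+\eta)\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_i$ is then at most $1/4$.

For every $j$, at least half of the $i\ne0$ have $\tau_{ij}\le0$. The expected number of periods with $\tau_{ij_t}\le0$, averaged over $i$, is thus at least $T/2$ under $\mathbb P_0$ and at least $T/4$ under $\mathbb P_i$. Some $i$ has

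$$\mathcal R_i\ge c\Lambda Ts^7=c\eta\sqrt{n^7\Lambda T}.$$

Since $n\asymp d^{1/3}$, the theorem follows. ∎

### 4.3 The Same Instances with Arrival Counts

The constants in the upper bound of Cai et al. (2026) depend on the conditioning of an initial design. The following direct comparison avoids that dependence. Both lower bounds above hold even for a seller who knows the finite parameter family.

**Proposition 1.** *Let $\Lambda\ge1$. Consider Instance I with all $n^3$ products, or Instance II, with $n$ and $s$ chosen as in Section 4.2. A seller who knows the family and observes arrival counts can achieve regret at most $C\Lambda d\log(dT)$, where $C$ depends only on the price bounds.*

*Proof.* Offer uniformly random products at price $p_l$ for $t_0$ periods. Select the maximum-likelihood member of the family $\mathcal F$ from the counts, and use its optimal decision thereafter.

Suppose the log arrival rates of any two members differ by at least $\Delta$ in mean square over a random product. These log rates are bounded, so the Hellinger affinity of one observation is

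$$\mathbb E_j\exp\Big\{-\tfrac\Lambda2\big(\sqrt{\lambda(j)}-\sqrt{\lambda'(j)}\big)^2\Big\}\le e^{-c\Delta}.$$

By Markov's inequality for the square root of the likelihood ratio, the selection fails with probability at most $|\mathcal F|e^{-c\Delta t_0}$. Take $t_0=\lceil\log(|\mathcal F|T)/(c\Delta)\rceil$. The regret is at most $t_0+1$ times the largest per-period loss at price $p_l$.

In Instance I, the difference of log rates is

$$\sum_eL_e\big(\mathbf 1\{j(e)=i(e)\}-\mathbf 1\{j(e)=i'(e)\}\big).$$

The summands are centered and pairwise independent, because distinct points are spanned by linearly independent vectors. Some $e\notin\mathcal B$ has $i(e)\ne i'(e)$, so we may take $\Delta=2c_0^2/n$. Here $|\mathcal F|=n^3$ and the per-period loss is at most $2p\Lambda$.

In Instance II, the log rate at price $p_l$ is $Q(s\tau_{ij})$. Since $Q'(0)>0$, $s$ is small and $\mathbb E_j(\tau_{ij}-\tau_{i'j})^2\ge n^{-2}$, we may take $\Delta=cs^2/n^2$. Here $|\mathcal F|=2^n+1$ and the per-period loss is at most $C\Lambda s^7$. Substitution gives the claim in both cases. ∎

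## 5. Conclusion

A regret bound that is linear in the dimension does not hold across the Poisson-MNL model when only sales are observed. Two bounded generalized linear factors with $d$ parameters each can conceal the best of order $d^3$ products.

The constructions are worst-case, and their constants are not optimized. For $K\ge2$ they need $\bar x$ to grow logarithmically, because the relative sales of different products reveal utility differences. For $K=1$, the lower bound is matched only for fixed prices, fixed $\Lambda$ and $N=O(d^3)$. We have not determined the optimal exponent of $d$ for larger catalogs or for a price interval.

# Electronic Companion

## EC.1 Proof of Lemma 2

We satisfy four of the six equations by construction and solve the other two by a topological argument. Its boundary conditions come from the following statement about exponentials, proved in EC.2.

**Lemma 5.** *Let $A,B>0$ with $B\ne1$, and put*

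$$E(k,l)=A^kB^l-1-(A-1)k-(B-1)l.$$

*If $E$ vanishes on $\mathcal T$, then $E(13,78)$ is nonzero and has the sign of $B-1$.*

**Step 1: A two-parameter family.** For $\omega\in[0,1]$, define $H_\omega$ by

$$H_\omega(0)=H_\omega'(0)=0,\qquad H_\omega''(w)=\frac{e^w}{(1-\omega+\omega e^w)^2}.$$

These functions are strictly convex and jointly continuous in $(\omega,w)$. They satisfy $H_{1-\omega}(w)=H_\omega(-w)$ and $H_0(w)=e^w-1-w$. For $0<\omega<1$,

$$H_\omega(w)=\frac{\log(1-\omega+\omega e^w)-\omega w}{\omega(1-\omega)},\tag{8}$$

and hence

$$h(\operatorname{logit}\omega+w)=-\log(1-\omega)+\omega w+\omega(1-\omega)H_\omega(w).\tag{9}$$

For $\ell>0$, there is a unique $w(\ell)\in(-\ell,0)$ with $H_\omega(w(\ell))=H_\omega(w(\ell)+\ell)$. Call the common value $m(\ell)$. Both quantities are continuous in $(\omega,\ell)$. For $\beta>0$, define

$$W(k,l)=(1-k)\,w(\beta)+k\,w(9\beta)+\beta l,$$

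$$M(k,l)=(1-k)\,m(\beta)+k\,m(9\beta),\qquad D=M-H_\omega(W).$$

Then $D$ vanishes at $(0,0)$, $(0,1)$, $(1,0)$ and $(1,9)$. It remains to control

$$F(\omega,\beta)=D(4,6),\qquad G(\omega,\beta)=D(13,78).$$

**Step 2: $F<0$ for small $\beta$.** Uniformly in $\omega$, we have $H_\omega(w)=w^2/2+O(|w|^3)$ near zero. Therefore $w(\ell)=-\ell/2+O(\ell^2)$ and $m(\ell)=\ell^2/8+O(\ell^3)$. Substitution gives

$$F=\tfrac{321}8\beta^2-\tfrac12\big(\tfrac{21}2\beta\big)^2+O(\beta^3)=-15\beta^2+O(\beta^3).$$

Fix $\beta_0>0$ with $F(\omega,\beta_0)<0$ for all $\omega$.

**Step 3: $F>0$ for large $\beta$.** Let $\chi(t)=(1-e^{-t})/t$, which lies in $[1/(1+t),1]$ for $t>0$. Solving the equation for $w(\ell)$ with (8) gives

$$e^{w(\ell)}=e^{-(1-\omega)\ell}\,\frac{\chi(\omega\ell)}{\chi((1-\omega)\ell)}.$$

Thus $w(\ell)=-(1-\omega)\ell+O(\log\ell)$ as $\ell\to\infty$.

For $\omega\le1/2$ and $w\le0$, equation (8) shows that $H_\omega(w)+w/(1-\omega)\in[-4,0]$. So $m(\ell)=\ell+O(\log\ell)$, and by symmetry this also holds for $\omega\ge1/2$. Both estimates are uniform in $\omega$ and extend to the endpoints by continuity.

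At $(4,6)$ we obtain $M=33\beta+O(\log\beta)$ and

$$W+(1-\omega)M=6\beta+O(\log\beta),\qquad\omega M-W=27\beta+O(\log\beta).$$

For large $\beta$, it follows that $-(1-\omega)M<W<\omega M$. We have $H_\omega(w)\le-w/(1-\omega)$ when $w\le0$ and $\omega<1$. Symmetrically, $H_\omega(w)\le w/\omega$ when $w\ge0$ and $\omega>0$. Hence $H_\omega(W)<M$. Fix $\beta_1>\beta_0$ with $F(\omega,\beta_1)>0$ for all $\omega$.

**Step 4: The sides $\omega=0$ and $\omega=1$.** At $\omega=0$, the function $D$ is an affine function minus $e^W$, and it vanishes at $(0,0)$, $(1,0)$ and $(0,1)$. So it is a negative multiple of a function $E$ as in Lemma 5, with $B=e^\beta$. At $\omega=1$ the same holds with $e^{-W}$ and $B=e^{-\beta}$. By Lemma 5,

$$F(0,\beta)=0\ \Rightarrow\ G(0,\beta)<0,\qquad F(1,\beta)=0\ \Rightarrow\ G(1,\beta)>0.$$

By compactness of $[\beta_0,\beta_1]$, there is a constant $\Gamma$ such that

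$$J=G+\Gamma(2\omega-1)|F|$$

is negative along $\omega=0$ and positive along $\omega=1$. By continuity, it has the same signs along $\omega=\omega_0$ and $\omega=1-\omega_0$, for some $\omega_0\in(0,1/2)$. So does $\omega(1-\omega)J-\epsilon$ for every $\epsilon\in[0,\epsilon_0]$, once $\epsilon_0\in(0,1]$ is small enough.

**Step 5: Solving the equations.** We use the Poincaré–Miranda theorem (Miranda 1940). Two continuous functions on a rectangle have a common zero if the first is negative on the bottom and positive on the top, and the second is negative on the left and positive on the right.

Apply it to $F$ and $\omega(1-\omega)J-\epsilon$ on $[\omega_0,1-\omega_0]\times[\beta_0,\beta_1]$. At the common zero, $F=0$ and $\omega(1-\omega)G=\epsilon$. Put

$$U=\operatorname{logit}\omega+W,\qquad L=-\log(1-\omega)+\omega W+\omega(1-\omega)M.$$

By (9), $L-h(U)=\omega(1-\omega)D$, which has the required six values. The coefficients are bounded on the rectangle, which does not depend on $\epsilon$. Finally, $L(0,1)-L(0,0)=\omega\beta\ge\omega_0\beta_0$. ∎

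## EC.2 Proof of Lemma 5

Put $\beta=|\log B|$. The equation $E(1,9)=0$ gives

$$A=\frac{9(B-1)}{B^9-1}=\frac{B^{-4}}S,\qquad S=\frac{\sinh(9\beta/2)}{9\sinh(\beta/2)}.$$

The function $\log(\sinh u/u)$ has derivative $\coth u-1/u\in[0,u/3]$. Integrating from $\beta/2$ to $9\beta/2$ yields

$$0\le\log S\le10\beta^2/3.\tag{10}$$

**The hyperbola.** Let $Z=2l-8k-1$, and consider the branch

$$5(2k+7)^2-2Z^2=243,\qquad2k+7>0,$$

which is parametrized by $Z\in\mathbb R$. It contains all six points:

| $(k,l)$ | $(4,6)$ | $(1,0)$ | $(0,0)$ | $(0,1)$ | $(1,9)$ | $(13,78)$ |
|---|---|---|---|---|---|---|
| $Z$ | $-21$ | $-9$ | $-1$ | $1$ | $9$ | $51$ |

Consider the affine map

$$(k,l)\mapsto(w,y)=\big(k\log A+l\log B,\ 1+(A-1)k+(B-1)l\big).$$

Since $A$ and $B$ lie on opposite sides of 1, it sends $(0,0),(1,0),(0,1)$ to three distinct points of the strictly convex curve $y=e^w$. The map is therefore invertible, and in the new coordinates $E=e^w-y$.

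Restricted to $y=e^w$, the quadratic defining the hyperbola becomes a nonzero linear combination of

$$1,\quad w,\quad w^2,\quad e^w,\quad we^w,\quad e^{2w}.$$

By repeated use of Rolle's theorem, such a function has at most five real zeros, counted with multiplicity. The points of $\mathcal T$ supply five. The curves thus cross transversally at those points and meet nowhere else.

Along the branch, $E$ consequently changes sign exactly five times. Its sign at $(13,78)$ equals its sign as $Z\to+\infty$, and is opposite to its sign as $Z\to-\infty$.

**The two ends.** Let $\gamma=\sqrt{5/2}\in(1.5,1.6)$. As $Z\to\pm\infty$, we have $k\to\infty$ and $l=(4\pm\gamma)k+O(1)$. Hence

$$\log(A^kB^l)=k(\pm\gamma\log B-\log S)+O(1).\tag{11}$$

*Case 1: $\beta\le0.45$.* By (10), $\log S\le1.5\beta<\gamma\beta$. By (11), $E\to+\infty$ at the positive end if $B>1$, and at the negative end if $B<1$. The claim follows in both cases.

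*Case 2: $\beta>0.45$ and $B>1$.* Here $B>1.56$ and $A\le B^{-4}$, so

$$E(4,6)=A^4B^6-4A-6B+9\le B^{-10}-6B+9<0.$$

This contradicts the hypothesis.

*Case 3: $\beta>0.45$ and $B<1$.* Here $B<0.64$ and $A>9(1-B)$. At the positive end, $A^kB^l\to0$ by (11). The affine function $y$ grows in $k$ with slope

$$(A-1)-(4+\gamma)(1-B)>(5-\gamma)(1-B)-1>3.4\cdot0.36-1>0.$$

So $E\to-\infty$ at the positive end, as required. ∎

## EC.3 Proof of Lemma 3

Let $\nu=51+9\sqrt{35}$, so that $\nu^2=102\nu+234$. Put $f=1+2t+\nu t^2$ and $g=t+3t^2$. Modulo $t^6$,

$$\begin{aligned}
f^3&=1+6t+(3\nu+12)t^2+(12\nu+8)t^3+(3\nu^2+12\nu)t^4+6\nu^2t^5,\\
fg^2&=t^2+8t^3+(\nu+21)t^4+(6\nu+18)t^5,\\
g^3&=t^3+9t^4+27t^5,\\
fg'-f'g&=1+6t+(6-\nu)t^2.
\end{aligned}$$

Comparing coefficients gives

$$fg'-f'g=f^3-(4\nu+6)fg^2+(20\nu+40)g^3+\alpha t^5+O(t^6),\tag{12}$$

where $\alpha=18(78\nu+180)>0$.

The cubic $r^3-(4\nu+6)r+20\nu+40$ is positive at $0$ and equals $980-20\nu<0$ at $10$. It therefore has three real roots $r_1<r_2<r_3$. Define

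$$F_k=f-r_kg,\qquad R=r_3-r_1,\qquad\omega=(r_3-r_2)/R\in(0,1).$$

Then $F_k(0)=1$ and $F_2=\omega F_1+(1-\omega)F_3$. The cubic form in (12) equals $F_1F_2F_3$. Set

$$P(t)=\operatorname{logit}\omega+R\int_0^tF_2,\qquad Q(t)=h(P(0))+R\omega\int_0^tF_1.$$

Both have degree at most three, and $Q'(0)=R\omega>0$.

Near zero, let $y=Q'/P'=\omega F_1/F_2$. Then $\operatorname{logit}y=\operatorname{logit}\omega+\log(F_1/F_3)$, and (12) gives

$$(\operatorname{logit}y)'=\frac{R(fg'-f'g)}{F_1F_3}=P'+R\alpha t^5+O(t^6).$$

Thus $\operatorname{logit}y=P+R\alpha t^6/6+O(t^7)$. Since $h'$ is the inverse of the logit,

$$(Q-h(P))'=P'\,\big(y-h'(P)\big)=\tfrac16\,\omega(1-\omega)R^2\alpha\,t^6+O(t^7).$$

Integration proves the lemma with $c_7=\omega(1-\omega)R^2\alpha/42$. ∎

## EC.4 Proof of Lemma 4

Let $\mathbb P_0$ be the law under which every product has mean sales $\Lambda$. Let $T_i$ count the offers of $i$. We give two valid choices of $(\epsilon,T')$.

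First take $T'=T$ and $\epsilon=\min\{\epsilon_0,\frac14\sqrt{N/(\Lambda T)}\}$. By (6) and the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\Lambda\epsilon^2\,\mathbb E_0T_i$. Pinsker's and Jensen's inequalities give

$$\frac1N\sum_i\mathbb E_iT_i\le\frac TN+T\sqrt{\frac{\Lambda\epsilon^2T}{2N}}\le\frac T2+\frac T{\sqrt{32}}<\frac{3T}4.$$

This choice has $\Lambda T'\epsilon\ge\frac{\epsilon_0}4\min\{\Lambda T,\sqrt{N\Lambda T}\}$.

Next take $\epsilon=\epsilon_0$ and $T'=\min\{T,\lfloor N/2\rfloor\}$. Until $i$ is first offered, the observations have the same law under $\mathbb P_i$ and $\mathbb P_0$. Averaged over $i$, the probability of offering $i$ within $T'$ periods is therefore at most $T'/N\le1/2$. The expected number of misses is at least $T'/2$, and $\Lambda T'\epsilon\ge\frac{\epsilon_0}3\min\{\Lambda T,\Lambda N\}$.

The choice with the larger value of $\Lambda T'\epsilon$ satisfies the lemma. ∎
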